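# The Shape of Hard Multiclass Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brukhim, Carmon, Dinur, Moran and Yehudayoff (2022) viewed concept classes as colorful simplicial complexes, and used hyperbolic pseudo-manifolds to build a non-learnable class of Natarajan dimension 1. We ask which shapes such a class can have.

It cannot be a manifold. If the complex of a class is a manifold, with or without boundary, then its DS dimension is at most 14 times its Natarajan dimension. The Natarajan dimension then determines the sample complexity, for any number of labels.

It also cannot be drawn in low dimension. The Natarajan dimension characterizes learnability for classes whose $n$-point projections embed in dimension $(2-\gamma)n$. This holds for every $\gamma>0$ and fails for $\gamma=0$. The proof uses the hard Lefschetz theorem for spheres.

At this threshold, hard classes appear in a familiar model. We construct linear classifiers with $2d+1$ parameters, Natarajan dimension 1 and DS dimension $d$.

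## 1. Introduction

In ranking, parsing and other structured prediction tasks, a label is a large combinatorial object, and guarantees that depend on the number of labels say little. What makes such a task hard to learn? With two labels, the only obstacle is a large Boolean cube inside the class. Natarajan [Nat89] asked whether this remains true for an unbounded number of labels.

Brukhim et al. [BCDMY22] showed that it does not. They proved that learnability is characterized by the DS dimension of [DS14], which measures *pseudo-cubes* instead of cubes. For every $d$, they also constructed a $d$-dimensional pseudo-cube $B_d$ of Natarajan dimension 1. The realizable sample complexity is now known to be $\Theta((d_{DS}+\log(1/\delta))/\varepsilon)$; the upper bound is due to Pabbaraju [Pab26], building on [HMMS26], and the lower bound is from [HMZ24]. Any general bound on the DS dimension by the Natarajan dimension, such as $d_{DS}\le 5d_N\log|\mathcal Y|$, must therefore involve the number of labels.

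The pseudo-cubes $B_d$ come from topology. The samples realized by a class $\mathcal H$ form a simplicial complex $C(\mathcal H)$. The Boolean cube gives a sphere, and the two small examples in [BCDMY22] give a circle and a torus. The large examples are the pseudo-manifolds of Januszkiewicz and Świątkowski [JŚ03], which have singularities. Are the singularities necessary? More generally, *which shapes can carry a class that is hard to learn but contains no large cube?*

The closest earlier results are geometric. Following Vinberg, [JŚ03] showed that flag triangulations of manifolds with no empty squares exist only up to dimension four. Nikulin [Nik81] bounded the average size of the faces of a simple polytope, and Kalai [Kal90] studied which small faces a polytope must have. For learning, a square or a small face is not enough. We need a cube whose dimension is proportional to the DS dimension, which may be unrelated to the dimension of the complex.

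**Remark.** We follow the terminology and measurability conventions of [BCDMY22]. Definitions appear in Section 2. Embeddings are piecewise linear, and logarithms are in base two.

### 1.1 Results

Call $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ a *manifold class* if every finite subset of $\mathcal X$ lies in a finite set $S$ for which $C(\mathcal H|_S)$ is a topological manifold, possibly with boundary.

**Theorem A** (On Manifolds, Learnability ≡ Finite Natarajan Dimension). *A manifold class is PAC learnable if and only if its Natarajan dimension is finite.*

The complex of a binary class on $n$ points lies in the boundary of the cross-polytope, and so embeds in $\mathbb R^n$. Our second result shows that far less than this suffices.

**Theorem B** (The Threshold is $2n$). *Let $\gamma>0$. Suppose that for all large $n$, the complex of every finite subclass of every $n$-point projection of $\mathcal H$ embeds in $\mathbb R^{\lfloor(2-\gamma)n\rfloor}$. Then $\mathcal H$ is PAC learnable if and only if its Natarajan dimension is finite. The statement is false for $\gamma=0$.*

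One might now expect the hard classes to be absent from standard models. The *linear class* of a feature map $\Psi$ consists of the hypotheses
$$h_w(x)=\operatorname{argmax}_y\ \langle w,\Psi(x,y)\rangle$$
for *all* weight vectors $w$, with ties broken by a fixed order on the labels. When there are infinitely many features, $w$ ranges over the finitely supported vectors.

**Theorem C** (For Linear Classes, Learnability ≢ Finite Natarajan Dimension). *There is a linear class with countably many features that has Natarajan dimension 1 and is not PAC learnable.*

All three theorems have quantitative forms. Since finite DS dimension is equivalent to learnability, Theorem A follows from the next statement.

**Theorem 1.** *If $\mathcal H\subseteq\mathcal Y^n$ and $C(\mathcal H)$ is a manifold, possibly with boundary, then*
$$d_N(\mathcal H)\le d_{DS}(\mathcal H)\le 14\,d_N(\mathcal H).$$

By [Pab26], manifold classes are thus learnable from $O((d_N+\log(1/\delta))/\varepsilon)$ examples, exactly as in the binary case. The constant 14 cannot be reduced below 2. We do not determine its best value.

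Theorem B comes from a trade-off between the Natarajan dimension and the ambient dimension.

**Theorem 2.** *Let $B$ be a $d$-dimensional pseudo-cube such that $C(B)$ embeds in $\mathbb R^m$, and suppose that $t=d-\lceil m/2\rceil\ge1$. Then*
$$d_N(B)\ge\frac{t}{40\log(7d/t)}.$$
*Conversely, for all $1\le t<d/2$ there are such $B$ and $m$ with $d_N(B)=2t+1$.*

The trade-off is tight up to the factor $O(\log(d/t))$, which we leave open. It has a consequence whose statement involves no topology. Say that $\mathcal H$ is *one-versus-all with $m$ parameters* if there is $\Psi:\mathcal X\times\mathcal Y\to\mathbb R^m$ such that every $h\in\mathcal H$ has a vector $w$ with $\langle w,\Psi(x,y)\rangle$ positive for $y=h(x)$ and negative otherwise. The cube $\{0,1\}^m$ is such a class. Without large cubes, only half of the parameters count.

**Corollary 3.** *If $\mathcal H$ is one-versus-all with $m$ parameters, then*
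$$d_{DS}(\mathcal H)\le\lceil m/2\rceil+40\,d_N(\mathcal H)\log(7m+7).$$
*For every $m\ge3$, some such class has $d_N=1$ and $d_{DS}=\lfloor (m-1)/2\rfloor$.*

The finite form of Theorem C says that every multiclass problem sits inside a linear one with the same dimensions.

**Theorem 4.** *Every finite $\mathcal H\subseteq\mathcal Y^n$ with $|\mathcal H|\ge2$ is contained in a linear class, over a larger finite label set, that has $2n+1$ parameters and the same Natarajan and DS dimensions as $\mathcal H$.*

Applied to $B_d$, this gives linear classes of Natarajan dimension 1 whose sample complexity is proportional to their number of parameters.

### 1.2 Roadmap

Section 2 collects three lemmas on pseudo-cubes. Two say that a pseudo-cube without large cubes must be big. The third connects the DS dimension to homology.

Sections 3 and 4 show that topology forces some pseudo-cube to be small. Section 3 treats manifolds, and Section 4 treats embeddings.

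Section 5 constructs the linear classes.

## 2. Pseudo-cubes and Their Links

### 2.1 Classes and complexes

We think of $\mathcal H\subseteq\mathcal Y^n$ as a set of words, and write $\mathcal H|_J$ for its projection to $J\subseteq[n]$. Two words are *$i$-neighbors* if they differ exactly at coordinate $i$. A *$d$-dimensional pseudo-cube* is a finite non-empty subset of $\mathcal Y^d$ in which every word has an $i$-neighbor for every $i$. A *cube* is a product of two-element sets.

The *DS dimension* $d_{DS}(\mathcal H)$ is the largest $|J|$ such that $\mathcal H|_J$ contains a $|J|$-dimensional pseudo-cube. The *Natarajan dimension* $d_N(\mathcal H)$ is defined in the same way with cubes. In particular, $d_N\le d_{DS}$.

Identify a word $h$ with the set $\{(i,h(i)):i\in[n]\}$. The faces of $C(\mathcal H)$ are the subsets of the words. The vertex $(i,y)$ has *color* $i$, so the faces with color set $J$ are the elements of $\mathcal H|_J$.

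For a face $\tau$, let $\mathcal H_\tau$ consist of the words that contain $\tau$, projected to the colors missing from $\tau$. This is the version space after seeing the sample $\tau$. Its complex $C(\mathcal H_\tau)$ is the *link* of $\tau$. The following facts are immediate from the definitions.

**Fact 5.** *Projections and links of pseudo-cubes are pseudo-cubes, and neither operation increases the Natarajan dimension. The complex $C(\mathcal H\times\mathcal H')$ is the join of $C(\mathcal H)$ and $C(\mathcal H')$, and $d_N(\mathcal H\times\mathcal H')=d_N(\mathcal H)+d_N(\mathcal H')$.*

### 2.2 Small pseudo-cubes contain cubes

**Lemma 6** (Many Words). *If $B$ is a $d$-dimensional pseudo-cube with $d_N(B)\le N$, then $|B|\ge2^d$ and $|B|\ge3^d(2/3)^N$.*

*Proof.* We use induction on $d$; the case $d=0$ is clear. Splitting $B$ according to the label at one coordinate partitions it into at least two links. This gives the first bound.

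If some coordinate has three or more labels, splitting there gives the second bound. Otherwise $B$ is contained in a cube, and equals it by the first bound. Then $d\le N$, so $|B|=3^d(2/3)^d\ge3^d(2/3)^N$. ∎

**Lemma 7** (Many Labels). *Let $B$ be a pseudo-cube with $d_N(B)\le N$, and let $q\ge2$. At most $5N\log q$ coordinates of $B$ have $q$ or fewer labels.*

*Proof.* Suppose there are $r$ such coordinates. By Lemma 6, the projection to them has at least $2^r$ words. Lemma 29 of [BCDMY22], on the exponential dimension, states that a class with at most $q$ labels, Natarajan dimension at most $N$, and at least $2^r$ patterns on $r$ points satisfies $r\le5N\log q$. Apply it after renaming the labels at each coordinate. ∎

### 2.3 Pseudo-cubes lead to cycles

Homology is reduced and has rational coefficients. Let $\beta_J(\mathcal H)$ be the Betti number of $C(\mathcal H|_J)$ in its top dimension $|J|-1$. In particular, $\beta_\emptyset=1$.

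A pseudo-cube need not be a homological cycle, but it forces a cycle on at least half as many coordinates. The basis count in the proof is Pabbaraju's [Pab26].

**Lemma 8** (DS Dimension Forces Homology). *Every finite non-empty $\mathcal H\subseteq\mathcal Y^n$ has a set $J$ with $\beta_J(\mathcal H)>0$ and $|J|\ge d_{DS}(\mathcal H)/2$.*

*Proof.* Let $s$ be the largest size of a set $J$ with $\beta_J>0$. Orient the faces by the order of their colors. A top cycle of $C(\mathcal H|_I)$ is then a function on $\mathcal H|_I$ that is orthogonal to every function that ignores some coordinate. So if $|I|>s$, every function on $\mathcal H|_I$ is a sum of functions that each ignore a coordinate. By induction on $|I|$, every function on every projection is a sum of functions that each depend on at most $s$ coordinates.

Let $B\subseteq\mathcal H|_I$ be a pseudo-cube of dimension $d=|I|$. Choose a basis of $\mathbb Q^B$ from the restrictions of such functions. Assign to each basis element a set of at most $s$ coordinates that determine it.

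Fix $i\in I$. The functions on $B$ that ignore $i$ form a space of dimension $\big|B|_{I\setminus\{i\}}\big|\le|B|/2$. Hence $i$ is assigned to at least $|B|/2$ basis elements. Summing over $i$ gives $d|B|/2\le s|B|$. ∎

## 3. Manifolds: Learnability ≡ Finite Natarajan Dimension

### 3.1 Outline

We begin with three manifold classes.

*Rankings.* An ordering of $n+1$ items defines the word whose $i$-th label is the set of the top $i$ items. All orderings together triangulate a sphere. Those that respect a given non-trivial partial order triangulate a ball, because their score vectors fill a convex cone.

*Trees.* For $S\subseteq[n]$, let $h_S(i)=S\cap[i]$ if $i\in S$, and $h_S(i)=\star$ otherwise. The complex is built by repeatedly attaching a simplex with a new vertex along a boundary face, so it is a ball. The Natarajan dimension is 1, while the Graph dimension is $n$. So Theorem 1 cannot be proved by uniform convergence.

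*Hexagons.* A product of $N$ copies of the hexagon from [BCDMY22] gives a join of circles, which is a sphere. It has $d_N=N$ and $d_{DS}=2N$.

The proof of Theorem 1 has two parts. The first shows that a sphere with $s$ colors contains a cube of dimension greater than $s/7$. It is an averaging argument in the spirit of [Nik81].

The second part finds the sphere. This is needed because the DS dimension is witnessed inside a *projection*, and projections of manifolds can be very singular. Lemma 8 provides a cycle in a projection. An Euler characteristic computation then turns this cycle into an interior face whose link has the same colors.

### 3.2 Counting faces

A finite complex is *Cohen–Macaulay* if the link of every face, including the empty face, has homology only in its top dimension. We use two classical results.

**Fact 9** (see [Mun84]). *A triangulated manifold is locally finite, and its boundary is a subcomplex. The link of a non-empty face has the homology of a sphere of the link's dimension if the face is interior, and has no homology if the face lies in the boundary. In particular, all these links are Cohen–Macaulay.*

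**Theorem 10** (Stanley [Sta79]). *If $C(\mathcal G)$ is Cohen–Macaulay, then so is $C(\mathcal G|_I)$ for every $I$, and*
$$\big|\mathcal G|_I\big|=\sum_{J\subseteq I}\beta_J(\mathcal G).\tag{1}$$

**Proposition 11** (Spheres Contain Cubes). *Let $B\subseteq\mathcal Y^s$ be finite and non-empty, with $s\ge1$. Suppose that $C(B)$ is Cohen–Macaulay, and that every word has exactly one $i$-neighbor for every $i$. Then $d_N(B)>s/7$.*

*Proof.* Let $N=d_N(B)$. We estimate the total number of faces $F=\sum_{I\subseteq[s]}\big|B|_I\big|$ in two ways.

By (1), the numbers $\beta_J/|B|$ define a random set $J\subseteq[s]$. For every $i$, (1) also gives
$$\Pr[i\notin J]=\frac{\big|B|_{[s]\setminus\{i\}}\big|}{|B|}=\frac12 .$$
So $\mathbb E|J|=s/2$, and by convexity,
$$F=\sum_J\beta_J\,2^{s-|J|}\ge2^{s/2}|B|.$$

On the other hand, by Fact 5 and Lemma 6, each face with color set $I$ lies in at least $3^{s-|I|}(2/3)^N$ words. Therefore
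$$F\le|B|\,(3/2)^N\sum_I3^{|I|-s}=|B|\,(3/2)^N(4/3)^s.$$

Together these give $(3/2)^N\ge(9/8)^{s/2}$. Hence
$$N\ge\frac{\log(9/8)}{\log(9/4)}\,s>0.145\,s>\frac s7.\qquad∎$$

**Remark.** The proposition also locates the singularities. Take any pseudo-cube of Natarajan dimension $N$ with a single neighbor in each direction. Then *every* link with at least $7N$ colors fails to be Cohen–Macaulay.

### 3.3 Finding a sphere

**Lemma 12** (Cycles Lead to Interior Faces). *Let $C(\mathcal H)$ be a manifold, let $v$ be a vertex, and let $\mathcal G=\mathcal H_{\{v\}}$. If $\beta_J(\mathcal G)>0$, then $C(\mathcal H)$ has an interior face that contains $v$ and misses exactly the colors in $J$.*

*Proof.* Rename the colors of $\mathcal G$ as $[r]$. For a face $\tau$ of $C(\mathcal G)$, set
$$\iota(\tau)=\sum_{\rho\in C(\mathcal G):\ \rho\supseteq\tau}(-1)^{r-|\rho|}.$$
This is $(-1)^{r-|\tau|-1}$ times the reduced Euler characteristic of the link of $\tau\cup\{v\}$ in $C(\mathcal H)$. That link has dimension $r-|\tau|-1$. By Fact 9, $\iota(\tau)$ is 1 if $\tau\cup\{v\}$ is interior, and 0 otherwise.

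Sum over the faces $\tau$ with color set $A=[r]\setminus J$. A face whose colors include $A$ contains exactly one such $\tau$. Using (1),
$$\sum_\tau\iota(\tau)=\sum_{I\supseteq A}(-1)^{r-|I|}\big|\mathcal G|_I\big|
=\sum_{J'}\beta_{J'}\sum_{I\supseteq A\cup J'}(-1)^{r-|I|}
=\sum_{J'\supseteq J}\beta_{J'} .$$
The right-hand side is at least $\beta_J>0$. ∎

### 3.4 Wrapping up

*Proof of Theorem 1.* Let $d=d_{DS}(\mathcal H)$ and $N=d_N(\mathcal H)$. If $d\le1$ then $d=N$, so assume $d\ge2$.

Take a $d$-dimensional pseudo-cube in a projection of $\mathcal H$, and let $v$ be one of its vertices. The class $\mathcal G=\mathcal H_{\{v\}}$ is finite by Fact 9, and has DS dimension at least $d-1$ by Fact 5. Lemma 8 gives a set $J$ with $\beta_J(\mathcal G)>0$ and $|J|\ge(d-1)/2$. Lemma 12 gives a non-empty interior face $\sigma$ that misses exactly the colors in $J$.

The link $C(\mathcal H_\sigma)$ is Cohen–Macaulay. Every codimension-one face that contains $\sigma$ is interior, so it lies in exactly two words. Proposition 11 therefore applies to $\mathcal H_\sigma$, and yields $|J|\le7N-1$. Thus $d\le2|J|+1\le14N$. ∎

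## 4. The Embedding Threshold

### 4.1 Outline

We now allow arbitrary singularities, so Theorem 10 is unavailable. Instead, we follow the growth of the number of realizable samples as their length increases.

If the Natarajan dimension is small, Lemma 7 forces rapid growth until almost all coordinates are revealed. If the complex embeds in $\mathbb R^m$, growth must slow down after length $m/2$. The second statement comes from the Lefschetz property. Using this property to bound the face numbers of subcomplexes of spheres is an idea of Kalai [Kal91], which Adiprasito [Adi18] used to prove the Grünbaum–Kalai–Sarkaria conjecture.

### 4.2 Slow growth

Let $M_j(K)$ be the number of multisets of $j$ vertices whose support is a face of the complex $K$. Equivalently, $M_j(K)$ is the dimension of the degree-$j$ part of the *face ring* $\mathbb F[K]$. This is the polynomial ring on the vertices, modulo the monomials that are not supported on faces.

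We rely on the following two theorems.

**Theorem 13** (Adiprasito and Patáková [AP24]). *A finite complex that embeds piecewise linearly in the $m$-sphere is a subcomplex of a triangulation of the $m$-sphere.*

**Theorem 14** (Adiprasito [Adi18], Papadakis and Petrotou [PP20]; see also [KX23]). *Let $\Sigma$ triangulate the $m$-sphere. Over some field $\mathbb F$, there are $m+2$ linear forms in $\mathbb F[\Sigma]$ whose ideal contains every homogeneous element of degree greater than $\lceil m/2\rceil$.*

This is the surjectivity part of the Lefschetz property. The forms are a system of $m+1$ parameters together with one Lefschetz element.

**Lemma 15** (Slow Growth). *If a finite complex $K$ embeds in $\mathbb R^m$ and $k=\lceil m/2\rceil$, then for every $u\ge0$,*
$$M_{k+u}(K)\le\binom{m+1+u}{u}M_k(K).$$

*Proof.* By Theorem 13, the ring $R=\mathbb F[K]$ is a quotient of the face ring of a triangulated $m$-sphere. By Theorem 14, there are linear forms $\theta_1,\dots,\theta_{m+2}$ with $R_{j+1}=\sum_a\theta_aR_j$ for all $j\ge k$. So $R_{k+u}$ is spanned by the products of $R_k$ with the monomials of degree $u$ in the $\theta_a$. There are $\binom{m+1+u}{u}$ such monomials. ∎

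### 4.3 Fast growth

*Proof of Theorem 2.* Let $N=d_N(B)$ and $M_j=M_j(C(B))$. Set
$$k=\lceil m/2\rceil,\qquad u=\lceil t/2\rceil,\qquad q=(7d/t)^2 .$$
Assume towards a contradiction that $t>40N\log(7d/t)$. Equivalently, $5N\log q<t/4$.

Let $k\le j<k+u$, and consider a multiset counted by $M_j$, with support $\tau$. The link $B_\tau$ is a pseudo-cube of dimension at least $d-j>t/2$. By Lemma 7, more than $t/4$ of its coordinates have more than $q$ labels. So the multiset can be extended by one vertex in at least $tq/4$ ways.

Each multiset counted by $M_{j+1}$ arises at most $d$ times, because it has at most $d$ distinct vertices. Hence
$$M_{j+1}\ge\frac{tq}{4d}\,M_j .$$

Multiply these $u$ inequalities and apply Lemma 15. Since $m+1+u\le2k+2t=2d$,
$$\Big(\frac{tq}{4d}\Big)^u\le\binom{2d}{u}\le\Big(\frac{2ed}{u}\Big)^u\le\Big(\frac{4ed}{t}\Big)^u .$$
So $q\le16e\,(d/t)^2<49(d/t)^2=q$, a contradiction.

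For the converse, take $B=B_{d-2t}\times\{0,1\}^{2t}$, which has Natarajan dimension $2t+1$. By general position, every finite complex of dimension $r-1$ embeds in $\mathbb R^{2r-1}$. Each factor $\{0,1\}$ suspends the complex, which costs one more dimension. So $C(B)$ embeds in $\mathbb R^m$ with $m=2(d-2t)-1+2t$, and $\lceil m/2\rceil=d-t$. ∎

### 4.4 Wrapping up

*Proof of Theorem B.* Learnable classes have finite Natarajan dimension. Suppose that $\mathcal H$ is not learnable, so that its projections contain pseudo-cubes of every dimension $d$. For large $d$, Theorem 2 applies with $t\ge\gamma d/2-1$. It gives a lower bound on $d_N(\mathcal H)$ that is linear in $d$, so $d_N(\mathcal H)=\infty$.

For $\gamma=0$, every class satisfies the assumption, including the non-learnable class of [BCDMY22]. ∎

*Proof of Corollary 3.* Let $B$ be a $d$-dimensional pseudo-cube in a projection of $\mathcal H$. Send each vertex $v$ of $C(B)$ to $\Psi(v)$, and extend linearly over the faces. We claim that this map is an embedding.

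Let $\tau,\tau'$ be disjoint non-empty faces, and take a word $h\supseteq\tau$. Whenever $(i,h(i))\in\tau'$, replace $h$ by an $i$-neighbor. Such an $i$ is not a color of $\tau$, and $\tau'$ has only one vertex of color $i$. So we reach a word that contains $\tau$ and avoids $\tau'$. Its weight vector is positive on $\Psi(\tau)$ and negative on $\Psi(\tau')$. Thus disjoint faces have disjoint images.

Now suppose that two distinct points of $C(B)$ have the same image. Subtract the coordinate-wise minimum from their barycentric coordinates, and rescale. This gives two points in disjoint faces with the same image, which proves the claim.

In particular $d\le m+1$, and the inequality follows from Theorem 2.

For the example, let $d=\lfloor(m-1)/2\rfloor$ and take $B_d$. Assign distinct reals $z_v$ to the pairs $v=(x,y)$, and set $\Psi(v)=(1,z_v,\dots,z_v^{m-1})$. For a word $h$, let $w$ be the coefficient vector of $\eta-\prod_{v\in h}(z-z_v)^2$, with $\eta>0$ small. This is the usual polynomial bound on sign rank [AFR85]. ∎

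## 5. Linear Classes: Learnability ≢ Finite Natarajan Dimension

### 5.1 Outline

It is easy to place a class *inside* a linear class. The difficulty is that the remaining weight vectors also define hypotheses, and these can create large cubes.

We add new labels that win whenever the weight vector does not clearly select an old one. Each new label reveals the entire hypothesis, so it cannot take part in a pseudo-cube of dimension two or more. Labels that name their hypothesis go back to the Cantor classes of [DSBS15, DS14]. Our task is to produce them from linear scores, for all weight vectors at once.

### 5.2 The construction

Let $V=\mathcal X\times\mathcal Y$, with $|\mathcal Y|\ge2$. Let $K$ be a simplicial complex on $V$ whose faces have at most one vertex of each color, and let $\psi$ assign a vector to each element of $V$.

The *old labels* $y\in\mathcal Y$ get the features $\Psi(x,y)=\psi(x,y)$. A *new label* is a pair $(\rho,\tau)$ of finite subsets of $V$ with $\rho\notin K$. Its features are the same at every point:
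$$\Psi\big(x,(\rho,\tau)\big)=\frac1{1+|\tau|}\Big(\frac1{|\rho|}\sum_{v\in\rho}\psi(v)+\sum_{v\in\tau}\psi(v)\Big).$$
Well-order the labels so that the new ones come first, sorted by increasing $|\tau|$. Ties go to the earliest label.

**Lemma 16** (New Labels Name the Hypothesis). *Fix $w$. Suppose that the maximum score among the new labels is attained, and let $(\rho,\tau)$ be the first maximizer. Then $\tau\in K$, and*
$$h_w(x)=\begin{cases}y&\text{if }(x,y)\in\tau,\\(\rho,\tau)&\text{if $x$ is not a color of }\tau.\end{cases}$$

*Proof.* Let $G$ be the score of $(\rho,\tau)$, and let $s_v=\langle w,\psi(v)\rangle$. If some $v\notin\tau$ had $s_v>G$, then adding it to $\tau$ would increase the score. If some $v\in\tau$ had $s_v\le G$, then removing it would give an earlier label with score at least $G$. Therefore
$$\tau=\{v:s_v>G\}.$$
If $\tau$ were not a face, then $(\tau,\emptyset)$ would be a new label with score greater than $G$. So $\tau\in K$.

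At a color of $\tau$, exactly one label scores above $G$. At any other point none does, and $(\rho,\tau)$ is the first label with score $G$. ∎

**Corollary 17.** *Suppose that the maximum in Lemma 16 is attained for every $w$. Let $B$ be a pseudo-cube of dimension at least two in a projection of the linear class. Then every word of $B$ is a face of $K$.*

*Proof.* By Lemma 16, all hypotheses that give the same new label to a point $x$ are equal. So a word with a new label at $x$ has no neighbor in any other direction. The words of $B$ therefore use only old labels, and each is contained in the face $\tau$ of its hypothesis. ∎

### 5.3 Wrapping up

*Proof of Theorem 4.* We may assume that $\mathcal Y$ is finite. Take $K=C(\mathcal H)$ and $\psi(v)=(1,z_v,\dots,z_v^{2n})$, with distinct reals $z_v$. There are finitely many labels, so all maxima are attained.

For $h\in\mathcal H$, let $w$ be the coefficient vector of $-\prod_{v\in h}(z-z_v)^2$. Then $s_v=0$ for $v\in h$, and $s_v<0$ otherwise. A non-face is not contained in $h$, so every new label has negative score. Hence $h_w=h$, and the linear class contains $\mathcal H$.

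By Corollary 17, every cube or pseudo-cube of dimension at least two in its projections already appears in a projection of $\mathcal H$. Since $|\mathcal H|\ge2$, both dimensions of $\mathcal H$ are at least 1. So both are preserved. ∎

**Remark.** The words of $\mathcal H$ are realized with no ties. So Theorem 4 also holds if weight vectors that produce ties are discarded.

*Proof of Theorem C.* Place the pseudo-cubes $B_d$ on disjoint domains $X_d$, with labels in $\mathbb N$. Let $\mathcal X=\bigcup_dX_d$ and $K=\bigcup_dC(B_d)$. Let $\psi(v)$ be the standard basis vector indexed by $v$.

Fix a finitely supported $w$. Some new label avoids the support of $w$, and has score 0. For every $\eta>0$, the new labels take only finitely many scores above $\eta$, because an average of many distinct coordinates of $w$ is small. So the maximum is attained.

For $h\in B_d$, let $w$ be the indicator vector of $h$. The vertices of $h$ have score 1, and every other label has a smaller score. So $h_w$ agrees with $h$ on $X_d$. The linear class therefore has infinite DS dimension, and is not learnable [DS14].

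Finally, suppose that some projection contains a two-dimensional cube. By Corollary 17, its four words are faces of $K$. Its two points then lie in a single $X_d$, and the cube lies in a projection of $B_d$. This contradicts $d_N(B_d)=1$. ∎
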